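# Estimating adaptive shifts on phylogenies when the selection strength is unknown

Claude

*Autonomous unpublished manuscript*

**Summary.** A quantitative trait evolves on an ultrametric tree as an Ornstein–Uhlenbeck process whose optimum shifts on unknown branches. Bastide, Mariadassou and Robin proved an oracle inequality for this model when the selection strength is known. We prove one when it is unknown, in the same loss, for every tree and with universal constants. The estimator can be computed in polynomial time. Its only input besides the data and the tree is an upper bound $p$ on the risk of the best fixed model, for instance one plus a bound on the number of shifts. Not knowing the selection strength adds at most a term of order $p$ to the risk bound, and adds nothing when the node ages are spread out. On some trees no estimator can avoid this term. We also show that the minimax risk for $K$ shifts and $n$ species has order $K\log(en/K)$ on every tree, whether the selection strength is known or not.

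## 1 Introduction

### 1.1 Motivations: Shifts or Inertia

Related species have similar traits. A clade may differ from the rest of a phylogeny because its ancestor moved to a new adaptive optimum. It may also differ because selection was too weak to erase an old random fluctuation. In the Ornstein–Uhlenbeck (OU) model (Hansen, 1997; Butler and King, 2004), the first explanation is a shift in the mean and the second is a small selection strength $\alpha$. In applications both have to be assessed from a single trait value per species.

### 1.2 Scope of this article

**State of the Art.** Let $Y\sim\mathcal N(s,\Sigma)$ be the traits at the $n$ tips, and $S_\eta$ the space of means generated by shifts on a set $\eta$ of branches. Building on Baraud et al. (2009), Bastide et al. (2017, Proposition 4.1) proved that, *for known $\alpha$*, a penalized likelihood estimator satisfies

$$\mathbb E\|\hat s-s\|^2_{\Sigma^{-1}}\le C\inf_{\eta}\Big\{\min_{t\in S_\eta}\|s-t\|^2_{\Sigma^{-1}}+(|\eta|+2)(3+\log n)\Big\}.\tag{1.1}$$

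The infimum is over models of dimension at most some $p<n/(2+\log 2+\log n)$. The value of $\alpha$ is used to decorrelate the data. The bound concerns a global optimum, which their EM algorithm need not reach.

Later procedures estimate $\alpha$ or scan a grid of values (Khabbazian et al., 2016; Bastide et al., 2018; Zhang et al., 2024). To our knowledge, no analogue of (1.1) covers that step. Caron et al. (2020) treat model selection with dependent errors, but in Euclidean loss.

For change-points in an AR(1) series, Chakar et al. (2017) estimate the correlation robustly, from medians of differences, and then decorrelate. We borrow their use of medians. On a general tree, however, no consistent estimator of $\alpha$ exists, even without shifts (Ho and Ané, 2013; see also Ané et al., 2017).

**Our contribution.** We construct an estimator that uses none of the covariance parameters. Whenever some fixed model has risk at most $p$, it satisfies

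$$\mathbb E\|\hat s-s\|^2_{\Sigma^{-1}}\le C\min_{|\eta|<n}\Big\{\min_{t\in S_\eta}\|s-t\|^2_{\Sigma^{-1}}+(|\eta|+1)\log\frac{en}{|\eta|+1}\Big\}+Cp,\tag{1.2}$$

on every ultrametric tree and for every $\alpha\ge0$ (Theorem 4.2). The same estimator satisfies (1.2) without the term $Cp$ if the two quartiles of the node ages are sufficiently separated.

The bound (1.2) departs from (1.1) through the term $Cp$ and the assumption involving $p$. We prove that neither can be dropped in general (Propositions 5.2 and 5.3). If $\alpha$ is known, even only to relative precision $1/\log_2(n+1)$, both disappear and we recover (1.1) for all $s$ (Proposition 4.3). All our estimators run in polynomial time.

The main tool is a dichotomy for two covariances on a tree. Either many independent contrasts tell them apart, or they become comparable once a few branches are allowed free shifts. In the first case we test between them. In the second case we do not need to.

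**Outline.** Section 2 sets up the model and Section 3 compares covariances. Section 4 gives the procedure and its guarantees, and Section 5 the lower bounds. The technical proofs for Section 4 are in the appendices.

## 2 Statistical Modeling

**Tree Parametrization.** The tree is rooted and ultrametric, with $n\ge2$ tips and height $h$. Node $v$ has age $u_v$, which is zero for tips and positive otherwise. A branch is named after its lower node $v$. Its upper node is $\mathrm{pa}(v)$, and $T_v\in\{0,1\}^n$ is the indicator of the tips below it. For a set $\eta$ of branches, let $S_\eta=\mathrm{Span}(\mathbf 1,\,T_v:v\in\eta)$.

**Trait Values.** For $a\ge0$, put

$$\phi_a(u)=\int_0^ue^{-2at}\,dt,\qquad M_a=\sum_v\big(\phi_a(u_{\mathrm{pa}(v)})-\phi_a(u_v)\big)T_vT_v^T .$$

We observe

$$Y=s+\xi,\qquad \xi\sim\mathcal N(0,\Sigma),\qquad \Sigma=\sigma^2M_\alpha+\nu\mathbf 1\mathbf 1^T,$$

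where $s\in\mathbb R^n$, $\alpha\ge0$, $\sigma>0$ and $\nu\ge0$ are unknown. Taking $\gamma^2=\sigma^2/(2\alpha)$ and $\nu=\gamma^2e^{-2\alpha h}$ gives the stationary OU model of (1.1), in which $\Sigma_{ij}=\gamma^2e^{-\alpha d_{ij}}$ for tips at distance $d_{ij}$. A fixed root corresponds to $\nu=0$, and Brownian motion to $\alpha=0$.

**Risks.** We write $\|x\|^2_{\Sigma^{-1}}=x^T\Sigma^{-1}x$ and $\mathrm{Risk}(\hat s)=\mathbb E\|\hat s-s\|^2_{\Sigma^{-1}}$. Define

$$\mathrm{bias}(\eta)=\min_{t\in S_\eta}\|s-t\|^2_{\Sigma^{-1}},\qquad L(K)=(K+1)\log\frac{en}{K+1},$$

$$\rho=\min_\eta\{\mathrm{bias}(\eta)+|\eta|+1\},\qquad \mathcal R=\min_{|\eta|<n}\{\mathrm{bias}(\eta)+L(|\eta|)\}.$$

Thus $\rho$ is the risk of generalized least squares in the best fixed model. If $s$ has $K$ shifts, of any sizes, then $\rho\le K+1$. For $K<n$ we have $\max(K+1,\log(en))\le L(K)\le n$, and at most $\binom{2n-2}{K}\le e^{2L(K)}$ sets $\eta$ have size $K$.

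For upper bounds we resolve multifurcations with branches of length zero, which can only decrease $\rho$ and $\mathcal R$. The tree is then binary, with internal ages $u_{(1)}\le\dots\le u_{(n-1)}$. The letters $c$ and $C$ denote positive universal constants, and $\preceq$ is the order on quadratic forms.

## 3 Contrasts and Comparison of Covariances

### 3.1 Independent Contrasts

A *contrast* is a nonzero vector $w$ with $\mathbf 1^Tw=0$. It *uses* branch $v$ if $T_v^Tw\ne0$. For a set $E$ of branches, the space $H_E=S_E^\perp$ consists of $0$ and the contrasts that use no branch of $E$.

Contrasts are *disjoint* if no branch is used by two of them. The variables $w^TY$ are then independent for all parameter values, and each shift affects at most one of them.

A *pair of age $u$* is a contrast $Y_i-Y_j$ between tips whose most recent common ancestor has age $u$. Its variance is $2\sigma^2\phi_\alpha(u)$. The following lemma is due to Ho and Ané (2013).

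**Lemma 3.1 (Disjoint Pairs).** *For any set $N$ of internal nodes, one can find at least $|N|/2$ disjoint pairs whose most recent common ancestors lie in $N$.*

*Proof.* Take a node of $N$ with no descendant in $N$, and pair two tips, one below each daughter. Delete the clade of this node and suppress its parent. At most two nodes of $N$ disappear. Repeat on the remaining tree. ∎

**Proposition 3.2 (Packing or Covering).** *Let $Q(w)=\sum_vc_v(T_v^Tw)^2$ with real coefficients $c_v$. Let $E_0$ be a set of branches and $q\ge1$ an integer. In polynomial time, one can find either*

- *$q$ disjoint contrasts in $H_{E_0}$, each with $Q(w)>0$; or*
- *a set $E\supset E_0$, with $|E|\le|E_0|+2q$, such that $Q\le0$ on $H_E$.*

*Proof.* We adapt the usual greedy argument for packing subtrees. Let $H_E(v)$ be the space of vectors of $H_E$ supported on the tips below $v$. Start from $E=E_0$ and visit the internal nodes, daughters first. If some $w\in H_E(v)$ has $Q(w)>0$, mark $v$, record $w$, and add the two daughter branches of $v$ to $E$. The search for $w$ is a symmetric Gaussian elimination.

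We claim that $Q\le0$ on $H_E(v)$ once $v$ has been visited. This is clear if $v$ is not marked. If $v$ is marked and has daughters $v_1,v_2$, then $H_E(v)=H_E(v_1)\oplus H_E(v_2)$. The two summands use different branches, so $Q$ is additive over them, and the claim follows by induction.

Suppose that $w$ is recorded at $v$ and that $v'$ is a marked strict descendant of $v$. The restriction $w'$ of $w$ to the tips below $v'$ belongs to $H_E(v')$. Moreover $w'$ and $w-w'$ use different branches. Hence $Q(w-w')=Q(w)-Q(w')>0$, and we may record $w-w'$ instead. After doing so for all such $v'$, the recorded contrast uses only branches whose nearest marked strict ancestor is $v$. The recorded contrasts are therefore disjoint.

Stop if $q$ nodes have been marked. Otherwise the claim at the root gives the second alternative. ∎

### 3.2 Close Selection Strengths

Let $\chi(y)=y/(e^y-1)$, which decreases from $1$ to $0$. Direct computation gives

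$$\frac{\partial\log\phi_a(u)}{\partial\log a}=\chi(2au)-1,\qquad \frac{u}{1+2au}\le\phi_a(u)\le\min\Big(u,\frac1{2a}\Big).\tag{3.1}$$

So $\phi_a(u)$ decreases with $a$ and $a\phi_a(u)$ increases with $a$. Also,

$$a\mapsto\phi_a(u')/\phi_a(u)\ \text{ is nonincreasing if }0<u\le u'.\tag{3.2}$$

Let $B_t$ be the sum of the matrices $T_vT_v^T$ over the branches with $u_v\le t<u_{\mathrm{pa}(v)}$, so that $M_a=\int_0^\infty e^{-2at}B_t\,dt$. Put $\omega=1+1/\log_2(n+1)\le2$.

**Lemma 3.3 (Comparison).**

*(a) For every branch, $\phi_a(u_{\mathrm{pa}(v)})\,T_vT_v^T\preceq nM_a$.*

*(b) If $e^{2at_0}\ge n+1$, then $M_a\preceq2\int_0^{t_0}e^{-2at}B_t\,dt$.*

*(c) If $a\le b\le\omega a$, then $M_b\preceq M_a\preceq4M_b$.*

*Proof.* For $t<u_{\mathrm{pa}(v)}$, the clade of $v$ is a disjoint union of at most $n$ of the clades appearing in $B_t$. The Cauchy–Schwarz inequality gives $T_vT_v^T\preceq nB_t$, and (a) follows by integration.

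For the same reason, $B_u\preceq nB_t$ when $t\le u$. The integral over $[t_0,\infty)$ is thus at most $n/(e^{2at_0}-1)$ times the integral over $[0,t_0]$. This gives (b).

For (c) with $a>0$, take $e^{2at_0}=n+1$ in (b) and note that $e^{2(b-a)t_0}\le2$. ∎

### 3.3 An Ordered Family of Covariances

Fix an integer $1\le q\le n/8$, and set $u_-=u_{(2q)}$ and $u_+=u_{(n-2q)}$. Let $E_0$ be the set of branches having an internal endpoint of age outside $[u_-,u_+]$. Then $|E_0|\le12q$. We normalize at age $u_-$:

$$g_a(u)=\frac{\phi_a(u)}{\phi_a(u_-)},\qquad \lambda_v(a)=g_a(u_{\mathrm{pa}(v)})-g_a(u_v),\qquad W_a=\sum_v\lambda_v(a)T_vT_v^T .$$

Then $\Sigma=\tau W_\alpha+\nu\mathbf 1\mathbf 1^T$, where $\tau=\sigma^2\phi_\alpha(u_-)$. The limits as $a\to\infty$ are $g_\infty(u)=\mathbb I\{u>0\}$ and $W_\infty=I_n$.

Define a grid $\mathcal G=\{a_0,\dots,a_{J+1}\}$ by

$$a_0=0,\qquad a_j=\frac{\omega^{j-1}}{nu_+}\quad(1\le j\le J),\qquad a_{J+1}=\infty,$$

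where $J$ is the first index with $a_J\ge n/u_-$. The intervals $[a_j,a_{j+1}]$ are called *cells*.

**Lemma 3.4 (Ordering).**

*(a) For $v\notin E_0$, the function $\lambda_v$ is nonincreasing. Hence $W_a$ is nonincreasing in $a$ on $H_{E_0}$.*

*(b) On $H_{E_0}$, we have $W_{a_j}\preceq4W_{a_{j+1}}$ for $0\le j\le J$.*

*(c) For every $\alpha$, there is $a\in\mathcal G$ with $g_\alpha\le2g_a$.*

*Proof.* (a) For a pendant branch, apply (3.2). An internal branch outside $E_0$ only contains ages $u\ge u_-$. There $g_a'(u)=1/\int_0^{u_-}e^{2a(u-t)}dt$ is nonincreasing in $a$.

(b) For $1\le j<J$, use Lemma 3.3(c) and the monotonicity of $\phi_a(u_-)$. On $H_{E_0}$, the form $B_t$ vanishes for $t\ge u_+$ and equals $I_n$ for $t<u_-$. The first fact gives $W_0\preceq e^{2/n}W_{a_1}$. The second, together with Lemma 3.3(b) for $t_0=u_-$, gives $W_{a_J}\preceq2I_n$.

(c) If $\alpha\ge a_J$, take $a=\infty$. Otherwise let $a$ be the left end of a cell containing $\alpha$. Then $\phi_\alpha\le\phi_a$ and $\phi_a(u_-)\le\max(\omega,e^{2/n})\,\phi_\alpha(u_-)$. ∎

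## 4 Statistical Inference

### 4.1 Medians of Contrasts

Fix a real number $p\in[1,n]$ and put

$$\epsilon_k=\frac{6\,(p+\sqrt{6k\log n})}{k}.$$

Let $q$ be the least integer with $\epsilon_q\le\log2$. Then $8p<q\le C(p+\log n)$. **If $q>n/8$, we set $\hat s=Y$.** Otherwise we use the notation of Section 3.3 with this $q$.

Let $z\approx0.455$ be the median of the $\chi^2_1$ distribution. For a family $F$ of $k$ disjoint contrasts, let $m_F(a)$ be the $\lceil k/2\rceil$-th smallest of the numbers

$$\frac{(w^TY)^2}{z\,w^TW_aw},\qquad w\in F.$$

**Lemma 4.1 (Robustness to Shifts).** *Let $F$ be deterministic.*

*(a) If $\rho\le p$ and $\epsilon_k\le\log2$, then $\mathbb P\big(|\log(m_F(\alpha)/\tau)|>\epsilon_k\big)\le2n^{-12}$.*

*(b) For every $\eta$ with $|\eta|<(k+1)/2$,*
$$\frac{m_F(\alpha)}\tau\le\frac{5\,\big(\mathrm{bias}(\eta)+\|\xi\|^2_{\Sigma^{-1}}\big)}{(k+1)/2-|\eta|}.$$

*Proof.* Bessel's inequality gives $\sum_{w\in F}(w^Tx)^2/w^T\Sigma w\le\|x\|^2_{\Sigma^{-1}}$ for all $x$. All but at most $|\eta|$ members of $F$ vanish on $S_\eta$. At least $(k+1)/2$ values are at least as large as the median. Since $2/z<5$, (b) follows.

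For (a), let $\eta$ attain $\rho$, and put $\mu_w=w^Ts/(w^T\Sigma w)^{1/2}$. The sum of $\mu_w^2$ over the contrasts vanishing on $S_\eta$ is at most $\mathrm{bias}(\eta)$.

Let $Z$ be standard normal, with density $\varphi$. The function $\mu\mapsto\mathbb P(|Z+\mu|\le x)$ is even, and its second derivative is at most $2\|\varphi'\|_\infty<1/2$ in absolute value. So it differs from its value at $0$ by at most $\mu^2/4$. The expected number of values not exceeding $\tau e^y$ is therefore within $p$ of $kf(y)$, where $f(y)=\mathbb P(Z^2\le ze^y)$.

We have $f(0)=1/2$. For $|y|\le\log2$, we have $f'(y)=x\varphi(x)\ge1/6$, where $x=\sqrt{ze^y}\in[0.476,0.955]$. At $y=\pm\epsilon_k$, the expected count is thus at distance at least $\sqrt{6k\log n}$ from $k/2$, on the appropriate side. Hoeffding's inequality concludes. ∎

### 4.2 Calibration

Let $r=\lfloor n/8\rfloor$. For $k\in\{q,r\}$, Lemma 3.1 provides a family $F_k^-$ of $k$ disjoint pairs of age at most $u_{(2k)}$, and a family $F_k^+$ of $k$ disjoint pairs of age at least $u_{(n-2k)}$. Write

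$$m_\pm=m_{F_q^\pm},\qquad D(a)=\log\frac{m_{F_r^+}(a)}{m_{F_r^-}(a)}.$$

By (3.2), $m_-$ is nonincreasing and $m_+$ is nondecreasing. All choices in Lemma 3.1 and Proposition 3.2 are made by fixed rules that do not involve $Y$.

The calibration returns a scale $\hat\tau$, a set $E$ of branches, and a working covariance $\Gamma=\sum_v\kappa_vT_vT_v^T$.

**Scale step.** Set $\hat\tau=\min_{a\in\mathcal G}\max\{m_-(a),m_+(a)\}$.

**Shortcut step.** Look for the first $j\in[1,J-3]$ such that

$$D(a_j)<-2\epsilon_r,\qquad D(a_{j+3})>2\epsilon_r,\qquad m_+(a_{j+3})\ge\hat\tau/8 .$$

If there is one, end the calibration with $b=a_{j+3}$ and

$$E=\emptyset,\qquad G=g_b,\qquad \kappa_v=\lambda_v(b)+\frac{G(u_{\mathrm{pa}(v)})}{2n^2}.\tag{4.1}$$

**Elimination step.** Otherwise, let $a$ be the largest finite grid point with $m_+(a)<\hat\tau/8$, or $0$ if there is none. Let $b$ be the smallest grid point with $m_+(b)>4\hat\tau$, or $\infty$ if there is none. Since $m_+(0)\le\hat\tau$, we have $a<b$.

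Apply Proposition 3.2 to the form $W_a-512W_b$, with $E_0$ and $q$.

- If it returns a family $F$, remove the last cell of $[a,b]$ when $m_F(b)>16\hat\tau$, and the first cell otherwise. Repeat with the shorter interval.
- If it returns a set $E$, end the calibration with this set and

$$G(u)=\min\Big\{\frac u{u_-},\,g_b(u\wedge u_+)\Big\},\qquad \kappa_v=\lambda_v(b)\,\mathbb I\{v\notin E_0\}+\frac{G(u_{\mathrm{pa}(v)})}{2n^2}.\tag{4.2}$$

By Lemma 3.4(b), the loop stops at the latest when one cell remains. We always have $|E|\le14q$.

In (4.2), $G(u)$ equals $u/u_-$ for $u\le u_-$ and $g_b(u\wedge u_+)$ for $u\ge u_-$. In both (4.1) and (4.2), $G$ is nondecreasing and

$$0<\frac{G(u_{\mathrm{pa}(v)})}{2n^2}\le\kappa_v\le2G(u_{\mathrm{pa}(v)}).\tag{4.3}$$

In particular, $\Gamma$ is positive definite.

### 4.3 Model Selection

Shifts on $E$ are not penalized. Let $A=2^{16}$. Among the sets $\eta$ with $|\eta|<n$, let $\hat\eta$ minimize

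$$\mathrm{Crit}(\eta)=\frac1{\hat\tau}\min_{t\in S_{E\cup\eta}}\|Y-t\|^2_{\Gamma^{-1}}+A\,L(|\eta|)\tag{4.4}$$

up to an additive error of $1$. The estimator $\hat s$ is the $\Gamma^{-1}$-orthogonal projection of $Y$ on $S_{E\cup\hat\eta}$.

For $n\ge8$, let $h_-=u_{(2r)}$ and $h_+=u_{(n-2r)}$ be the quartiles of the node ages. We measure their separation by

$$\iota(a)=\chi(2ah_-)-\chi(2ah_+),\qquad I(\alpha)=\min_{\alpha/2\le a\le2\alpha}\iota(a).$$

**Theorem 4.2 (Oracle Inequality, $\alpha$ Unknown).** *There are universal constants $C$ and $C_0$ such that the following holds for every ultrametric tree, every $p\in[1,n]$, and all $(s,\alpha,\sigma,\nu)$ with $\rho\le p$.*

*(i) $\mathrm{Risk}(\hat s)\le C(\mathcal R+p)$.*

*(ii) If moreover $n\ge8$ and*
$$I(\alpha)\ge C_0\log n\,\Big(\frac pn+\sqrt{\frac{\log n}{n}}\Big),\tag{4.5}$$
*then $\mathrm{Risk}(\hat s)\le C\mathcal R$.*

**Proposition 4.3 (Oracle Inequality, $\alpha$ Nearly Known).** *Given $b\ge0$, there is an estimator such that, for all $\alpha\in[b/\omega,b]$ and all $s,\sigma,\nu$,*
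$$\mathrm{Risk}(\hat s)\le C\min_{|\eta|\le n/5}\{\mathrm{bias}(\eta)+L(|\eta|)\}.$$

**Proposition 4.4 (Computation).** *Both estimators can be computed with a number of real operations polynomial in $n$ and $\log(h/u_{(1)})$.*

These results are proved in Appendices A and B.

**Remark 4.1.** Suppose that $\alpha h_-$ and $\alpha h_+$ converge to distinct positive limits. Then (4.5) holds for large $n$, with $p$ as large as a small multiple of $n/\log n$. This is the order of the largest dimension allowed in (1.1). Pure birth trees with fixed birth rate and fixed $\alpha>0$ are an example, since their node ages are asymptotically exponentially distributed (Gernhard, 2008).

**Remark 4.2.** Every model allowed in (1.1) has $|\eta|\le n/5$, so Proposition 4.3 contains that bound up to its constant. Our numerical constants are chosen for the proofs and are not tuned for data analysis.

## 5 Lower Bounds

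### 5.1 Minimax Risk on a Given Tree

**Proposition 5.1 (Minimax Rate).** *Fix any ultrametric tree and $1\le K<n$. The minimax risk over the means with at most $K$ shifts lies between $cL(K)$ and $CL(K)$. This holds when $(\alpha,\sigma,\nu)$ is fixed and known. It also holds when the supremum runs over all $(\alpha,\sigma,\nu)$.*

*Proof.* The upper bound is Theorem 4.2(i) with $p=K+1$. For the lower bound, let $\Sigma$ be known. Estimating a constant mean already costs $1$, so we may assume $n\ge8$. We use three published facts.

1. A symmetric nonnegative matrix with $\Sigma_{ij}\ge\min(\Sigma_{ik},\Sigma_{kj})$ for all $i,j,k$, and $\Sigma_{ii}>\Sigma_{ij}$ for $j\ne i$, has a diagonally dominant inverse (Martínez et al., 1994).
2. A positive semidefinite $n\times n$ matrix with unit diagonal and norm at most $2$ has a principal submatrix of order $N\ge\lfloor n/8\rfloor$ whose eigenvalues are all at least $1/4$ (Spielman and Srivastava, 2012).
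3. For $K\le N$, the minimax squared error for a $K$-sparse $\beta$, given an observation from $\mathcal N(\beta,I_N)$, is at least $cK\log(eN/K)$ (see Birgé and Massart, 2001).

Let $\Delta$ be the diagonal part of $\Sigma^{-1}$. By fact 1, $\Delta^{-1/2}\Sigma^{-1}\Delta^{-1/2}\preceq2I_n$. Fact 2 gives $N$ tips on which the corresponding submatrix $U$ satisfies $I_N/4\preceq U\preceq2I_N$.

Consider the means $s=\Delta^{-1/2}\beta$, with $\beta$ supported on at most $K\wedge N$ of these tips. They are produced by shifts on pendant branches. The least squares estimator of $\beta\in\mathbb R^N$ is sufficient and has covariance $U^{-1}\succeq I_N/2$. After projecting an estimator on this $N$-dimensional model, its loss is at least a quarter of its squared error on $\beta$. Fact 3 concludes. ∎

### 5.2 The Additive Term

A *star* is a clade whose tips are all attached to one node.

**Proposition 5.2 (Price of an Unknown $\alpha$).** *Let $k\ge2$, $0<\delta<1$ and $m^\delta\ge3$. Join $k$ stars, each of age $1$ with $m$ tips, at a root of age $2$. Consider the two stationary OU models with*
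$$\alpha_1=\tfrac12\log m,\qquad \alpha_0=(1-\delta)\alpha_1,\qquad \gamma_j^2=(1-e^{-2\alpha_j})^{-1}.$$
*For any estimator, let $R_0$ be its risk under $\alpha_0$ at $s=0$. Let $R_1$ be its maximal risk under $\alpha_1$ over the means with at most $k-1$ shifts. Then*
$$R_0\ge\frac{k-1}8\qquad\text{or}\qquad R_1\ge\frac{(k-1)\,m^\delta}{16}.$$

*Proof.* With $x_j=e^{-2\alpha_j}$, the two covariances are
$$\Sigma_j=I_n+x_jB_1+\frac{x_j^2}{1-x_j}\mathbf 1\mathbf 1^T.$$
Under $\alpha_1$, draw $s\sim\mathcal N(0,\Sigma_0-\Sigma_1)$. This mean is constant on each star, so it needs at most $k-1$ shifts. The marginal law of $Y$ is exactly $\mathcal N(0,\Sigma_0)$.

Let $\Pi$ be the Euclidean projection on the vectors that are constant on each star and orthogonal to $\mathbf 1$. This space has dimension $k-1$. On it, $\Sigma_0$ and $\Sigma_1$ have eigenvalues $1+m^\delta$ and $2$. Hence
$$(k-1)(m^\delta-1)=\mathbb E\|\Pi s\|_2^2\le2\mathbb E\|\Pi\hat s\|_2^2+2\mathbb E\|\Pi(\hat s-s)\|_2^2\le2(1+m^\delta)R_0+4R_1 .$$
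Since $m^\delta-1\ge(1+m^\delta)/2$, the result follows. ∎

**Remark 5.1.** This trade-off is in the spirit of Brown and Low (1996). Take $p=k$, with $p/\log n\to\infty$ and $m=n/p\to\infty$. All the means above satisfy $\rho\le p$. In the first case $\mathcal R=\log(en)$, and in the second $\mathcal R\le p\log(em)$. So the term $p$ in Theorem 4.2(i) cannot be replaced by $o(p)$. Taking $p$ of order $\sqrt n$ shows that no estimator satisfies (1.1) on all trees, even when $\alpha$ is known up to a fixed factor arbitrarily close to $1$.

### 5.3 The Assumption on the Best Model

**Proposition 5.3 (Unrestricted Means).** *Let $C_1\ge1$, $\Lambda=\lceil64C_1\rceil$, and let $k,\ell$ be positive integers. There is a tree with $n=k\ell\sum_{i=1}^\ell\Lambda^i$ tips with the following property. If an estimator satisfies*
$$\mathrm{Risk}(\hat s)\le C_1\min_{|\eta|\le k}\mathrm{bias}(\eta)+C_2$$
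*for some finite $C_2$, all $s$ and all stationary OU models, then its risk at $s=0$ is at least $k\ell/16$ in one of these models.*

*Proof.* For $1\le i\le\ell$, group $i$ consists of $k$ stars of age $\delta^{2i}$, each with $m_i=\ell\Lambda^i$ tips. All stars are attached to a root of age $1$. For $0\le j\le\ell$, let $V_j$ be the correlation matrix for $\alpha_j=\delta^{-2j-1}$. We take $\delta$ small.

The star means and the deviations within stars are independent. As $\delta\to0$, the covariance of the star means under $V_j$ tends to a diagonal matrix, with entries $1/m_i$ in the groups $i\le j$ and $1$ in the others. For $j\ge1$, the ratio of the within-star variance under $V_0$ to that under $V_j$ tends to $0$ in every star.

Let $Y\sim\mathcal N(0,V_0)$, and let $\eta_j$ be the set of stem branches of group $j$. Since $\ell+\sum_{i<j}m_i\le2m_j/\Lambda$, for small $\delta$ we have
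$$\mathbb E\min_{t\in S_{\eta_j}}\|Y-t\|^2_{V_j^{-1}}\le4km_j/\Lambda .$$
The same law of $Y$ arises from the noise covariance $\gamma^2V_j$ and the random mean $s\sim\mathcal N(0,V_0-\gamma^2V_j)$. Average the assumed bound over $s$, multiply by $\gamma^2$, and let $\gamma\to0$. This gives
$$\mathbb E\|\hat s-Y\|^2_{V_j^{-1}}\le km_j/16 .$$

Write $x^{(j)}\in\mathbb R^k$ for the star means of $x$ in group $j$. For small $\delta$,
$$\|x\|^2_{V_j^{-1}}\ge\tfrac12m_j\|x^{(j)}\|_2^2,\qquad \|x\|^2_{V_0^{-1}}\ge\tfrac12\sum_j\|x^{(j)}\|_2^2,\qquad \mathbb E\|Y^{(j)}\|_2^2\ge k/2 .$$
Thus $\mathbb E\|\hat s^{(j)}-Y^{(j)}\|_2^2\le k/8$. The triangle inequality in $L^2$ gives $\mathbb E\|\hat s^{(j)}\|_2^2\ge k/8$. Summing over $j$ concludes. ∎

**Remark 5.2.** For fixed $C_1$, the number $\ell$ has order $\log(n/k)$. Take $k=p$, with $\log n\le p=o(n)$. It follows that no estimator satisfies Theorem 4.2(i) for all $s$: the additive term would have to be at least of order $p\log(n/p)$. We do not know whether an inequality over models with at most $p$ shifts, with this larger term, holds for all $s$.

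## Appendix A. Proofs of the Oracle Inequalities

Call a pair $(\Gamma,E)$ *admissible* if

$$\Gamma\preceq16W_\alpha\ \text{ on }\mathbb R^n\qquad\text{and}\qquad W_\alpha\preceq512\,\Gamma\ \text{ on }H_E .$$

### A.1 Selection with an Admissible Pair

**Lemma A.1.** *Let $(\Gamma,E)$ be deterministic and admissible. With probability at least $1-2n^{-11}$, simultaneously for all $\hat\tau\in[\tau/4,4\tau]$, the estimator defined by (4.4) satisfies $\|\hat s-s\|^2_{\Sigma^{-1}}\le C(\mathcal R+|E|)$.*

*Proof.* Rescale so that $\tau=1$. Write $\|\cdot\|=\|\cdot\|_{\Sigma^{-1}}$ and $|\cdot|=\|\cdot\|_{\Gamma^{-1}}$. Let $P$ be the $|\cdot|$-orthogonal projection on $S_E$, and $P^\perp=I_n-P$. Admissibility and duality give

$$\|x\|^2\le16|x|^2,\qquad |P^\perp x|^2=\sup_{w\in H_E}\frac{(w^Tx)^2}{w^T\Gamma w}\le512\|x\|^2 .\tag{A.1}$$

Hence $\|Px\|\le\|x\|+\|P^\perp x\|\le92\|x\|$. So $P$ is bounded in the true metric, although $\Gamma$ may be much smaller than $\Sigma$ in some directions.

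The rest follows the classical scheme of Birgé and Massart (2001). Let $\eta$ attain $\mathcal R$, and let $t\in S_\eta$ attain $\mathrm{bias}(\eta)$. Let $\Pi_{\eta'}$ be the $|\cdot|$-orthogonal projection on $P^\perp S_{\eta'}$. It has rank at most $|\eta'|$, and $|\Pi_{\eta'}x|^2\le512\|x\|^2$ by (A.1). Thus $|\Pi_{\eta\cup\eta'}\xi|^2$ is stochastically at most $512\chi^2_{|\eta|+|\eta'|}$. Likewise, $\|P\xi\|^2$ is stochastically at most $92^2\chi^2_{|E|+1}$.

We use $\mathbb P(\chi_d^2>2d+3y)\le e^{-y}$ (Laurent and Massart, 2000). Take $y=2L(|\eta'|)+12\log n$ for the first variables and $y=12\log n$ for the second. With probability at least $1-2n^{-11}$, for all $\eta'$ with $|\eta'|<n$,

$$|\Pi_{\eta\cup\eta'}\xi|^2\le512\big(8L(|\eta'|)+38L(|\eta|)\big),\qquad \|P\xi\|^2\le C(|E|+\log n).\tag{A.2}$$

Put $d=\Pi_{\hat\eta}Y-P^\perp s$ and $d_0=P^\perp(t-s)$. Then $\hat s-s=P\xi+d$, and the definition of $\hat\eta$ gives
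$$|P^\perp\xi-d|^2+\hat\tau AL(|\hat\eta|)\le|P^\perp\xi-d_0|^2+\hat\tau AL(|\eta|)+\hat\tau .$$
The vector $d-d_0$ lies in the range of $\Pi_{\eta\cup\hat\eta}$. With $X=|\Pi_{\eta\cup\hat\eta}\xi|$, the cross term is therefore at most $2X(|d|+|d_0|)\le|d|^2/2+|d_0|^2+3X^2$. Hence
$$\tfrac12|d|^2\le2|d_0|^2+3X^2-\tfrac A4L(|\hat\eta|)+4AL(|\eta|)+4 .$$
Since $3\cdot512\cdot8\le A/4$, (A.1) and (A.2) give $|d|^2\le C\mathcal R$. Finally, $\|\hat s-s\|^2\le2\|P\xi\|^2+32|d|^2$. ∎

### A.2 Proof of Theorem 4.2

If $q>n/8$, the risk is $n\le C(p+\log n)$, which proves (i). Since $I\le1$, condition (4.5) excludes this case when $C_0$ is large. We now assume $q\le n/8$.

**A good event.** By (3.2), for $a\le a'$,

$$1\le\frac{g_a(u_+)}{g_{a'}(u_+)}\le\frac{m_+(a')}{m_+(a)}.\tag{A.3}$$

Let $\mathcal G_\alpha$ consist of the grid points $a$ with $g_a(u_+)/g_\alpha(u_+)\in[1/32,32]$, their neighbours, and the ends of the cells containing $\alpha$.

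The whole grid has $O(\log^2n)$ points outside $[1/u_+,1/u_-]$. Inside this interval, (3.1) gives $au_-g_a(u_+)\in[1/3,3/2]$, so only $O(\log n)$ points belong to $\mathcal G_\alpha$. Thus $|\mathcal G_\alpha|\le C\log^2n$, whatever the branch lengths.

Consider the four families $F_q^\pm$ and $F_r^\pm$, and all families returned by Proposition 3.2 for intervals with ends in $\mathcal G_\alpha$. These families are deterministic. Let $\Omega$ be the event that $|\log(m_F(\alpha)/\tau)|\le\epsilon_{|F|}$ for all of them. Lemma 4.1 gives $\mathbb P(\Omega^c)\le Cn^{-12}\log^4n$.

**The scale.** Put $\mu=\max\{m_-(\alpha),m_+(\alpha)\}$. The opposite monotonicities of $m_-$ and $m_+$, together with Lemma 3.4(c), show that we always have

$$\min\{m_-(\alpha),m_+(\alpha)\}\le\hat\tau\le2\mu .\tag{A.4}$$

On $\Omega$, therefore, $\tau/2\le\hat\tau\le4\tau$ and $\hat\tau/8\le m_+(\alpha)\le4\hat\tau$.

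**The shortcut returns an admissible pair on $\Omega$.** The pairs of $F_r^-$ have age at most $h_-$, and those of $F_r^+$ have age at least $h_+$. By (3.1),

$$D(a')-D(a)\ge\int_a^{a'}\iota(t)\,\frac{dt}t\ge0\qquad(0\le a\le a'<\infty).\tag{A.5}$$

On $\Omega$ we have $|D(\alpha)|\le2\epsilon_r$. If the shortcut is taken, it follows that $a_j<\alpha<b=a_{j+3}$. At most three values of $j$ are possible.

Lemma 3.3(c) and $\phi_b\le\phi_\alpha\le8\phi_b$ give
$$W_\alpha\preceq64W_b,\qquad W_b\preceq8W_\alpha,\qquad g_b\le8g_\alpha .$$
By Lemma 3.3(a), the second terms in (4.1) contribute at most $8W_\alpha$ to $\Gamma$. So $(\Gamma,\emptyset)$ is admissible.

**The elimination returns an admissible pair on $\Omega$.** The initial interval contains $\alpha$. Its interior grid points $a'$ satisfy $\hat\tau/8\le m_+(a')\le4\hat\tau$. By (A.3), all its grid points therefore belong to $\mathcal G_\alpha$.

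Suppose that $\alpha\in[a,b]$ and that a family $F$ is returned. We apply Lemma 3.4(a,b).

- If $\alpha$ is in the last cell, then $m_F(b)\le4m_F(\alpha)\le8\tau\le16\hat\tau$.
- If $\alpha$ is in the first cell, every $w\in F$ satisfies $w^TW_\alpha w\ge w^TW_aw/4>128\,w^TW_bw$. Hence $m_F(b)>128\,m_F(\alpha)\ge64\tau\ge16\hat\tau$.

The removed cell thus never contains $\alpha$, and the final interval contains it. On $H_E$ we get
$$W_\alpha\preceq W_a\preceq512W_b\preceq512\,\Gamma .$$
Since $b\ge\alpha$, we also have $G\le g_\alpha$, and $\lambda_v(b)\le\lambda_v(\alpha)$ for $v\notin E_0$. Lemma 3.3(a) then gives $\Gamma\preceq2W_\alpha$.

We have shown that, on $\Omega$, the pair $(\Gamma,E)$ belongs to a deterministic list of at most $C\log^4n$ admissible pairs. Apply Lemma A.1 to each of them. On an event $\Omega'\subset\Omega$ of probability at least $1-Cn^{-10}$,

$$\|\hat s-s\|^2_{\Sigma^{-1}}\le C(\mathcal R+|E|).\tag{A.6}$$

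**Outside the good event.** We need a bound that holds almost surely and does not involve branch lengths. By construction, the final $b$ is infinite or satisfies $m_+(b)\ge\hat\tau/8$. Let $G_0$ be the function defined in (4.2) for this $b$. We claim that
$$\hat\tau G_0\le8\mu\,g_\alpha .$$
If $u\le u_-$ or $b\ge\alpha$, then $G_0(u)\le g_\alpha(u)$ and (A.4) applies. Otherwise (3.2) and (A.3) give
$$\frac{G_0(u)}{g_\alpha(u)}\le\frac{g_b(u_+)}{g_\alpha(u_+)}\le\frac{m_+(\alpha)}{m_+(b)}\le\frac{8\mu}{\hat\tau},$$
which proves the claim.

If the shortcut is taken, then $1/(nu_+)\le b\le2n/u_-$. By (3.1), $g_b(u)\le(1+4n)u/u_-$ for $u\le u_-$, and $g_b(u)\le(1+n/2)g_b(u_+)$ for $u\ge u_+$. In all cases, therefore, $G\le5nG_0$. Now (4.3) and Lemma 3.3(a) yield
$$\hat\tau\,\Gamma\preceq160\,n^3\mu\,W_\alpha .$$

Any $n-1$ pendant branches give a perfect fit in (4.4). Hence

$$\|Y-\hat s\|^2_{\Gamma^{-1}}\le\hat\tau(An+1).\tag{A.7}$$

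Lemma 4.1(b) gives $\mu/\tau\le5(p+\|\xi\|^2_{\Sigma^{-1}})$. Combining these three bounds,
$$\|\hat s-s\|^2_{\Sigma^{-1}}\le Cn^4\big(n+\|\xi\|^2_{\Sigma^{-1}}\big).$$
The right side has $L^2$ norm at most $Cn^5$. By the Cauchy–Schwarz inequality, the complement of $\Omega'$ contributes at most $C$ to the risk. As $|E|\le C(p+\log n)$ and $\mathcal R\ge\log(en)$, (A.6) proves (i).

**Proof of (ii).** It suffices to show that the shortcut is taken on $\Omega$, since then $E=\emptyset$. For large $C_0$, condition (4.5) implies $I(\alpha)\log\omega>4\epsilon_r$ and $I(\alpha)\ge4/n$.

The inequalities $1-y/2\le\chi(y)\le2/y$ give $\iota(\alpha)\le\min\{\alpha h_+,1/(\alpha h_-)\}$. Since $u_-\le h_-\le h_+\le u_+$, we obtain $4a_1\le\alpha\le a_J/4$. So $\alpha\in[a_{j+1},a_{j+2}]$ for some $j\in[1,J-3]$.

By (A.5), on $\Omega$,
$$D(a_{j+3})\ge D(\alpha)+I(\alpha)\log\omega>2\epsilon_r,$$
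and similarly $D(a_j)<-2\epsilon_r$. Finally, $m_+(a_{j+3})\ge m_+(\alpha)\ge\hat\tau/8$. ∎

### A.3 Proof of Proposition 4.3

Define $g_a$, $W_a$ and $\tau$ with $h$ in place of $u_-$. Lemmas 4.1 and A.1 do not depend on this choice. Take $(\Gamma,E)$ from (4.1). This pair is admissible, by the computation made for the shortcut.

Let $F$ consist of $k=\lfloor n/2\rfloor$ disjoint pairs. Set $\hat\tau=m_F(b)$, which is within a factor $2$ of $m_F(\alpha)$, and define $\hat s$ by (4.4).

Let $\eta$ attain the minimum $\mathcal R'$ in the statement. Since $(k+1)/2-|\eta|\ge n/20$, Lemma 4.1(b), admissibility and (A.7) give

$$\|\hat s-s\|^2_{\Sigma^{-1}}\le C\big(\mathrm{bias}(\eta)+\|\xi\|^2_{\Sigma^{-1}}\big).\tag{A.8}$$

For the analysis only, take $p=\rho$. If $\epsilon_k>\log2$, then $n\le C(\rho+\log n)\le C\mathcal R'$, and (A.8) suffices.

Otherwise, Lemmas 4.1(a) and A.1 bound the loss by $C\mathcal R\le C\mathcal R'$ outside an event of probability at most $4n^{-11}$. By (A.8) and the Cauchy–Schwarz inequality, that event contributes at most $C(\mathrm{bias}(\eta)+1)$. ∎

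## Appendix B. Proof of Proposition 4.4

The grid has $O\big(\log n\cdot\log(n^2h/u_{(1)})\big)$ points, and each round of elimination removes one cell. So the calibration is polynomial. It remains to minimize (4.4) up to an error of $1$.

Rescale so that $\hat\tau=1$. The first term of (4.4) is the minimum of the energy
$$\sum_{v\notin E\cup\eta}\frac{(x_v-x_{\mathrm{pa}(v)})^2}{\kappa_v}$$
over all node values $x$ that agree with $Y$ at the tips. We show that polynomially many values suffice.

Take an optimal pair $(\eta,x)$. Its energy is at most $An$. Call a node $v$ *anchored* if it is a tip, or if a descending path avoiding $E\cup\eta$ joins it to a tip $i$. In the second case, (4.3) and the Cauchy–Schwarz inequality give $|x_v-Y_i|^2\le2An^2G(u_v)$.

Put $\zeta=1/(5\sqrt A\,n^2)$. Round the value of each anchored internal node to the nearest point of $Y_i+\zeta\sqrt{G(u_v)}\,\mathbb Z$. Then, going downwards, give each unanchored node the new value of its parent. An unanchored root receives the value $Y_1$.

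Consider a branch $v\notin E\cup\eta$. If $v$ is unanchored, its new energy is zero. Otherwise its parent is anchored too, and by (4.3) the quantity $(x_v-x_{\mathrm{pa}(v)})/\sqrt{\kappa_v}$ changes by at most $\sqrt2\,n\zeta$. The square root of the energy thus increases by at most $2n^{3/2}\zeta$, and the energy by at most $1$.

All new values lie in the set
$$\mathcal X=\big\{Y_i+j\zeta\sqrt{G(u_v)}:\ i\text{ a tip},\ v\text{ a node},\ j\in\mathbb Z,\ |j|\le Cn^3\big\},$$
which has $O(n^5)$ elements and does not depend on $(\eta,x)$.

With values restricted to $\mathcal X$, the problem is solved exactly by an upward recursion. For each node, each value in $\mathcal X$ and each number of shifts below the node, store the least energy of its subtree. Each daughter branch either pays its energy, carries a shift, or belongs to $E$ and is free. Adding the penalty at the root and backtracking gives a suitable $\hat\eta$. ∎
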